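# When Does Model Averaging Dominate the Full Model? Weight Choice for Focus Coefficients

Claude

*Autonomous unpublished manuscript*

Model averaging is meant to lower mean squared error, yet the known guarantees that it does so at every parameter value require a special loss function or a trace condition on the design. We study this question for the focus coefficients of a normal linear regression with fixed regressors and unknown variance. The weights are nonnegative, sum to one, and range over a list of models that includes the full model. When all subsets of the auxiliary regressors are listed, some weight choice dominates the full least squares estimator if and only if the cross-product matrix of the focus and auxiliary regressors has rank at least three. When a single restricted model is listed, the trace condition is necessary for every weight function. With two or more restricted models, the condition can be dropped for almost every design: domination is possible exactly when there are at least three focus coefficients and at least three auxiliary regressors that some model omits. For every list and design, we also construct weights that are never worse than the full model and satisfy a finite sample oracle inequality with leading constant one. They are strictly better than the full model in all the above cases of domination.

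KEY WORDS: Focus regressors; Minimaxity; Oracle inequality; Random weights; Stein estimation.

## 1. INTRODUCTION

An investigator who is unsure which control variables belong in a regression can always include them all. The resulting estimator of the coefficients of interest is unbiased and minimax. Model averaging gives up unbiasedness in the hope of a smaller mean squared error (MSE). It is therefore natural to ask when the weights can be chosen so that this hope is fulfilled whatever the true coefficients are.

Liang, Zou, Wan, and Zhang (2011) approached weight choice from this finite sample viewpoint. In the setup of Magnus and Durbin (1999), with mandatory focus regressors and optional auxiliary regressors, they derived an unbiased estimator of the MSE of an average with random weights. They then minimized an approximation to its trace over a family of smoothed information criteria. Their optimality theorem is asymptotic and concerns prediction. It does not say whether the focus coefficients are estimated better than in the full model.

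The available answers come from Stein estimation. Let $B$ be the reduction in the covariance matrix achieved by a restricted model. An average of that model and the full model can dominate the latter if

$$\operatorname{tr}B>2\|B\|, \tag{1}$$

where $\|B\|$ is the largest eigenvalue. This condition goes back to Bock (1975), who also proved its necessity for spherically symmetric weights. Versions of it underlie the averaging estimators of Kim and White (2001), Hansen (2016), and Cheng, Liao, and Shi (2019). It fails whenever one direction accounts for half of the variance reduction, as can easily happen with correlated regressors. Berger (1976) showed that three dimensions suffice for domination under any positive definite quadratic loss, but his estimator shrinks different directions by different factors and is not an average of the two fits.

For longer lists, Hansen (2014) and Zhang, Ullah, and Zhao (2016) proved domination for nested models whose regressors enter in groups, under prediction-type losses. George (1986) combined shrinkage toward several subspaces under the invariant loss; see also Bhagwat, Strawderman, and George (2026). A separate literature gives sharp oracle inequalities for arbitrary lists (Leung and Barron 2006; Dai et al. 2014; Bellec 2018; Peng 2026). These inequalities allow a positive excess over the risk of the full model.

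This article makes three contributions, all for normal errors and fixed regressors.

First, we show that (1) is essentially a consequence of using only two models. If the variance reductions of the listed models span at least three dimensions, some average strictly dominates the full model, unless all the models share one dominant direction. This exception never arises for all-subset lists. For any list with at least two restricted models, it arises only on a null set of designs. Domination is then possible even if every fixed mixture of the models violates (1).

Second, we prove converses that allow arbitrary weight functions. Three dimensions are always necessary, and (1) is necessary when there is one restricted model. Together these results decide the question for two-model and all-subset lists in every design, and for all other lists in almost every design.

Third, we show that a guarantee against the full model is compatible with a sharp oracle inequality for the focus coefficients. No ordering or nesting of the models is needed, and the variance is unknown.

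Section 2 sets out the model. Section 3 states the results, Section 4 gives two examples, and Section 5 treats other quadratic losses. Section 6 concludes, and the proofs are in the Appendix.

## 2. MODEL SETUP AND ESTIMATORS

Let

$$y=X\beta+Z\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $X$ holds $k\ge1$ focus regressors and $Z$ holds $m\ge1$ auxiliary regressors. The matrix $(X:Z)$ is nonrandom with full column rank, and $\nu=n-k-m\ge1$. Write $M=I_n-X(X'X)^{-1}X'$ and

$$Q=(X'X)^{-1}X'Z(Z'MZ)^{-1/2},\quad \theta=(Z'MZ)^{1/2}\gamma,\quad \hat\theta=(Z'MZ)^{-1/2}Z'My .$$

Let $\hat\beta_r=(X'X)^{-1}X'y$, and let $\hat\sigma^2$ be the residual sum of squares of the full model divided by $\nu$. Then $\hat\beta_r$, $\hat\theta$, and $\hat\sigma^2$ are independent, with

$$E\hat\beta_r=\beta+Q\theta,\qquad \hat\theta\sim N(\theta,\sigma^2I_m),\qquad \nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu .$$

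The full model, indexed by $0$, gives $\hat\beta_u=\hat\beta_r-Q\hat\theta$. The list also contains $N\ge1$ distinct restricted models. Model $i$ imposes $S_i'\gamma=0$ for a selection matrix $S_i$, and gives

$$\hat\beta_{(i)}=\hat\beta_u+QP_i\hat\theta .$$

Here $P_i$ is the orthogonal projection onto the column space of $(Z'MZ)^{-1/2}S_i$, and $P_0=0$.

A frequentist model average (FMA) estimator has the form

$$\hat\beta_f=\sum_{i=0}^N\lambda_i\hat\beta_{(i)}=\hat\beta_u+h,\qquad h=Q\sum_{i}\lambda_iP_i\hat\theta, \tag{2}$$

with measurable weights $\lambda_i\ge0$ that sum to one. Its risk is $R(\hat\beta_f)=E\|\hat\beta_f-\beta\|^2$. It *dominates* $\hat\beta_u$ if its risk is nowhere larger and somewhere smaller. It *strictly dominates* $\hat\beta_u$ if its risk is smaller at every $(\beta,\gamma,\sigma)$.

If the weights depend only on $(\hat\theta,\hat\sigma)$, then, with $e=\hat\theta-\theta$,

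$$R(\hat\beta_u)-R(\hat\beta_f)=\Gamma(h):=E\{2(Qe)'h-\|h\|^2\}. \tag{3}$$

The variance reduction achieved by model $i$ is $\sigma^2B_i$, where

$$B_i=QP_iQ' .$$

Let $\mathcal V$ be the sum of the column spaces of $B_1,\dots,B_N$, and let $r=\dim\mathcal V$. Since $QP_i$ and $B_i$ have the same column space, $h$ always lies in $\mathcal V$. We say that the list has a *common dominant direction* if there is a unit vector $v$ such that

$$B_iv=a_iv\quad\text{and}\quad 2a_i\ge\operatorname{tr}B_i\qquad\text{for all }i=1,\dots,N. \tag{4}$$

For $N=1$, this just says that $B_1$ violates (1).

## 3. UNIFORM DOMINATION AND OPTIMAL WEIGHT CHOICE

### 3.1 Existence of Dominating Weights

Our first result removes the trace condition.

**Theorem 1.** Suppose that $r\ge3$ and that the list has no common dominant direction. Then there are weights, depending only on $\hat\theta/\hat\sigma$, for which $\hat\beta_f$ strictly dominates $\hat\beta_u$.

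*Proof.* See the Appendix.

By Stein's (1981) identity, (3) is positive when the vector field $Q'h$ has a positive divergence that is large compared with $\|h\|^2$. Convex weights restrict this field to nonnegative combinations of the fields $Q'QP_i\hat\theta$.

With one restricted model, trajectories concentrate along the leading eigenvector, and (1) says that volume nevertheless grows fast enough. A second model can move that eigenvector. Switching to it for a random length of time spreads the trajectories in one more direction, after which any third direction, however weak, is enough. Our weights are proportional to the occupation densities of this randomly switched flow.

The link between domination and transience is due to Brown (1971), and the use of flows to certify transience follows Lyons (1983). The smoothing effect of random switching is familiar from Bakhtin and Hurth (2012). Our contraction estimate resembles the negative moment inequalities of Eskin and Margulis (2004).

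### 3.2 Necessity

**Theorem 2.** Suppose that either (a) $r\le2$, or (b) $N=1$ and $\operatorname{tr}B_1\le2\|B_1\|$. Let the weights be arbitrary measurable functions of $y$. If $R(\hat\beta_f)\le R(\hat\beta_u)$ for all $(\beta,\gamma)$ at one value of $\sigma$, then $\hat\beta_f=\hat\beta_u$ almost surely.

*Proof.* See the Appendix.

Part (a) follows from classical admissibility results. Part (b) removes all symmetry and smoothness assumptions from Bock's converse.

**Corollary 1.** A dominating FMA estimator exists if and only if the condition stated below holds. When it holds, the domination can be made strict.

- (i) If $N=1$, the condition is $\operatorname{tr}B_1>2\|B_1\|$.
- (ii) If the list includes every model that omits exactly one auxiliary regressor, and in particular if it includes all subsets, the condition is $\operatorname{rank}(X'Z)\ge3$.
- (iii) If $N\ge2$, then for Lebesgue almost every $(X,Z)$ the condition is $\min(k,m_0)\ge3$. Here $m_0$ is the number of auxiliary regressors omitted by at least one model.

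*Proof.* See the Appendix.

### 3.3 Domination Together With an Oracle Inequality

Domination alone does not ensure a large gain when some submodel is good. We now require both properties.

Assume $Q\ne0$, since otherwise all the estimators coincide. Put

$$\kappa=\|QQ'\|,\qquad T=\operatorname{tr}(QQ')/\kappa\in[1,k].$$

For a fixed weight vector $w$, write $R(w)$ for the risk of $\sum_iw_i\hat\beta_{(i)}$. Take any finite or countable family of benchmark weight vectors $w^{(1)},w^{(2)},\dots$, and numbers $\pi_j>0$ with $\sum_j\pi_j\le1$. The benchmarks may be single models or averages of models.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every design, list, and family of benchmarks, there are weights depending only on $\hat\theta/\hat\sigma$ such that, for all $(\beta,\gamma,\sigma)$,

$$R(\hat\beta_f)\le R(\hat\beta_u) \tag{5}$$

and, for all $j$,

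$$R(\hat\beta_f)\le R(w^{(j)})+C\sigma^2\kappa\{1+\log(T/\pi_j)+T/\nu\}. \tag{6}$$

Under the conditions of Theorem 1, inequality (5) is strict.

*Proof.* See the Appendix.

The weights are constructed as follows. Put $P^{(j)}=\sum_iw_i^{(j)}P_i$ and

$$h_j=\kappa^{-1/2}QP^{(j)}\hat\theta,\qquad t_j=\kappa^{-1}\operatorname{tr}(QP^{(j)}Q'),\qquad \ell_j=1+\log(T/\pi_j).$$

Set $h_0=0$ and $t_0=\ell_0=0$. Let $\mathcal J=\{j\ge1:t_j\ge1600\,\ell_j\}$, which is finite because $t_j\le T$. If $\mathcal J$ is empty, use the weights of Theorem 1 when it applies, and use $\hat\beta_u$ otherwise. If $\mathcal J$ is not empty, proceed in three steps.

*Step 1.* Among probability vectors $p$ on $\mathcal J\cup\{0\}$, let $\hat p$ be the minimizer, of least norm, of

$$\tfrac12\Big\|\sum_jp_jh_j\Big\|^2+\sum_jp_j\big\{\tfrac12\|h_j\|^2-2\hat\sigma^2t_j+100\,\hat\sigma^2\ell_j\big\}. \tag{7}$$

This is the Q-aggregation criterion of Dai et al. (2014) and Bellec (2018), applied to the focus loss.

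*Step 2.* For $j\in\mathcal J$, put

$$g_j=\frac{t_j^2\hat\sigma^2}{t_j\hat\sigma^2+\|h_j\|^2},\qquad q_j=\frac{t_j}{1600},\qquad \tilde p_j=\pi_j\Big(\frac{g_j}{\Lambda}\Big)^{q_j}, \tag{8}$$

where $\Lambda>0$ is determined by $\sum_{j\in\mathcal J}\tilde p_j=1$. This step is a form of multiple shrinkage in the spirit of George (1986).

*Step 3.* Let $\alpha=\min\{1,\,648(40/\nu+1/T)\}$. Give benchmark $j\in\mathcal J$ the weight

$$(1-\alpha)\hat p_j+\alpha\,\tilde p_j\,g_j/(18t_j),$$

and give the remaining weight to the full model. Since $g_j\le t_j$, the result is an estimator of the form (2).

If $\nu\ge k$ and the benchmarks are the $N$ restricted models with $\pi_j=1/N$, the remainder in (6) is of order $\sigma^2\kappa\{1+\log(kN)\}$. A term of order $\log N$ is unavoidable in general, even without (5) (Bellec 2018, Proposition 2.1). A countable family of benchmarks also gives a comparison with all fixed weights.

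**Corollary 2.** Let $\zeta=\max_{0\le i\le N}R(\hat\beta_{(i)})/(\sigma^2\kappa)$. There are weights, depending only on $\hat\theta/\hat\sigma$, that satisfy (5), strictly under the conditions of Theorem 1, and

$$R(\hat\beta_f)\le\inf_wR(w)+C\sigma^2\kappa\Big[\min\big\{\sqrt{\zeta\log(N+1)},\;N\log(\zeta+2)\big\}+T/\nu\Big],$$

where $C$ is an absolute constant.

*Proof.* See the Appendix.

Thus, whenever this remainder is $o\{\inf_wR(w)\}$, the estimator is asymptotically as good as the best fixed weights, and it is no worse than the full model at any sample size. This is a counterpart, for the risk of the focus coefficients, of the optimality theorem of Liang et al. (2011). For unweighted loss with known variance, and without requiring (5), Peng (2026) obtains $N$ in place of $N\log(\zeta+2)$.

## 4. EXAMPLES

**Example 1.** Let $k=m=3$ and $Z'MZ=I_3$. Suppose that the columns $b_1,b_2,b_3$ of $Q$ are linearly independent, with pairwise angles below $45^\circ$.

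Any nonzero fixed mixture of the $B_i$ has the form $B=\sum_j\omega_jb_jb_j'$ with $\omega_j\ge0$. Therefore

$$\|B\|\ge\frac{\operatorname{tr}B^2}{\operatorname{tr}B}>\frac{\operatorname{tr}B}{2},$$

and (1) fails for all of them. By Theorem 2, no average of the full model and one restricted model dominates the full model.

Now list three nested models: the full model, the model without the third auxiliary regressor, and the model without any. Then $B_1=b_3b_3'$ and $B_2=\sum_jb_jb_j'$. Condition (4) would force $v$ to be parallel to $b_3$, which is not an eigenvector of $B_2$. By Theorem 1, an average of these three models strictly dominates the full model.

**Example 2.** In case (ii) of Corollary 1, dominating weights are available in closed form. Choose three models that each omit one regressor, with $P_j=u_ju_j'$, such that the vectors $b_j=Qu_j$ are linearly independent. Put $z_j=u_j'\hat\theta$ and $G=(b_j'b_l)$.

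At the minimizer of $z'G^{-1}z$ over $\{z>0:z_1z_2z_3=1\}$, all the ratios $(G^{-1}z)_j/z_j$ are positive. Hence there is a nonzero smooth function $\chi(z)\in[0,1]$, constant along rays, on whose support these ratios lie in $[0,K]$ for some $K\ge1$. Take

$$\lambda_j=\rho\,\frac{(G^{-1}z)_j}{z_j}\quad(j=1,2,3),\qquad \rho=\frac{\hat\sigma^2\chi(z)}{3K(\hat\sigma^2+z'G^{-1}z)},$$

and give the remaining weight to the full model.

Then $\|h\|^2\le\hat\sigma^2\rho/3$ and $\operatorname{div}(Q'h)=3\rho+z'\nabla_z\rho\ge\rho$. Stein's identity and (A.1) below give $\Gamma(h)\ge\sigma^2E\rho>0$. This is James–Stein shrinkage confined to a cone on which it can be carried out with nonnegative weights.

## 5. OTHER QUADRATIC LOSSES

Suppose that the target is $F_1\beta+F_2\gamma$ for given matrices $F_1$ and $F_2$. Its estimator under model $i$ is

$$F_1\hat\beta_r-Q_F(I_m-P_i)\hat\theta,\qquad Q_F=F_1Q-F_2(Z'MZ)^{-1/2}.$$

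The proofs of Theorems 1–3 use only this structure, so the theorems hold for this target with $Q_F$ in place of $Q$.

For prediction, $F_1=X$ and $F_2=Z$, so $Q_F'Q_F=I_m$, $\kappa=1$, and $T=m$. For any list, nested or not, Theorem 3 then gives an average that never predicts worse than the full model and satisfies a sharp oracle inequality. The remainder is of order $\sigma^2\{1+\log(m/\pi_j)+m/\nu\}$.

## 6. CONCLUDING REMARKS

With two models, uniform improvement depends on the eigenvalues of the variance reduction. With three or more it depends, for almost every design, only on counting dimensions. In either case, protection against the full model is compatible with a sharp oracle inequality.

Some limitations should be noted. We have not settled the case in which $N\ge2$, $r\ge3$, and (4) holds. When (1) fails badly, the improvement in Theorem 1 may be very small. The constants in Theorem 3 are crude, and (6) adds to (5) only when $T$ is large. Finally, our weights differ from those of Liang et al. (2011), and we make no claim that their estimator dominates the full model.

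## APPENDIX: PROOFS OF THEOREMS

Write $s=\hat\sigma$. For any nonnegative nonincreasing function $\psi$,

$$E\{s^4\psi(s)\}\le3\sigma^2E\{s^2\psi(s)\}. \tag{A.1}$$

Indeed, under the law of $s^2$ reweighted by $s^2/\sigma^2$, the mean of $s^2$ is $(1+2/\nu)\sigma^2\le3\sigma^2$, and its covariance with $\psi(s)$ is nonpositive.

### Proof of Theorem 1

Rescale the loss so that $\|Q\|=1$.

*Step 1: choice of a mixture.* Call $w$ interior if it is a probability vector on $\{1,\dots,N\}$ with positive entries. Then $B_w=\sum_iw_iB_i$ is positive definite on $\mathcal V$. We claim that some interior $w$ satisfies one of the following:

- (I) $\operatorname{tr}B_w>2\|B_w\|$.
- (II) The largest eigenvalue of $B_w$ is simple, and its eigenvector fails to be an eigenvector of some $B_i$.

Suppose not. Since $r\ge3$ and (I) fails, the largest eigenvalue is simple for every interior $w$. Since (II) fails, its eigenvector is common to all the $B_i$. Let $v$ be this eigenvector for one interior $w$, with $B_iv=a_iv$. The set of interior $w$ for which $v$ is the leading eigenvector is relatively closed, and by simplicity it is also open. It is therefore the whole interior. Hence $2\sum_iw_ia_i\ge\operatorname{tr}B_w$ for all interior $w$. Letting $w$ tend to each vertex gives (4), a contradiction.

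Fix such a $w$, and write $B=B_w$. Let $\mu_1\ge\dots\ge\mu_r>0$ be its eigenvalues on $\mathcal V$. In case (II), label the models so that the leading unit eigenvector $v_1$ is not an eigenvector of $B_1$.

*Step 2: a contraction estimate.* Let $\tau$ be uniform on $[0,\eta]$, and define $\Phi_{\mathcal V}=\exp(\tau B_1)\exp(LB)$ on $\mathcal V$. We show that, for suitable $\eta\le1/2$ and large $L$,

$$\det\Phi_{\mathcal V}\ge8,\qquad E\big\{(\det\Phi_{\mathcal V})^{-1}\|\Phi_{\mathcal V}^{-1}v\|^{-2}\big\}\le\tfrac18\|v\|^{-2}\quad(0\ne v\in\mathcal V). \tag{A.2}$$

We have $\det\Phi_{\mathcal V}\ge\exp(L\operatorname{tr}B)$, which gives the first inequality. For the second, take $\|v\|=1$ and put $y(\tau)=\exp(-\tau B_1)v$. Then $\|y(\tau)-v\|\le\eta$ and $\|y(\tau)\|\ge1/2$.

In case (I), take $\eta=1/2$. The expectation is at most $4\exp\{L(2\mu_1-\operatorname{tr}B)\}$, which tends to zero as $L\to\infty$.

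In case (II), write $y=y_1v_1+y_\perp$ with $y_\perp\perp v_1$, and put $\delta=\exp\{-L(\mu_1-\mu_2)\}\le1$. Then

$$\|\exp(-LB)y\|^2\ge\exp(-2L\mu_2)(\delta^2y_1^2+\|y_\perp\|^2)\ge\tfrac12\exp(-2L\mu_2)(\delta^2/4+\|y_\perp\|^2).$$

Write $(B_1v_1)_\perp=c_0v_2$ with $\|v_2\|=1$ and $0<c_0\le1$, and take $\eta=c_0/12$. There are two possibilities.

- If $\|v_\perp\|>2\eta$, then $\|y_\perp(\tau)\|\ge\eta$ on $[0,\eta]$.
- Otherwise $\|y_\perp\|\le3\eta$ and $|y_1|\ge3/4$ on $[0,\eta]$, so that

$$\Big|\frac{d}{d\tau}v_2'y\Big|=|c_0y_1+v_2'B_1y_\perp|\ge c_0/2 .$$

In the second case, use $\|y_\perp\|\ge|v_2'y|$ and change variables from $\tau$ to $v_2'y$. In both cases we obtain

$$E(\delta^2/4+\|y_\perp\|^2)^{-1}\le C/\delta,$$

with $C$ independent of $v$ and $L$. The expectation in (A.2) is therefore at most $2C\exp\{L(\mu_1+\mu_2-\operatorname{tr}B)\}$. This tends to zero because $\mu_3>0$, and (A.2) follows.

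*Step 3: the switched flow.* Put $A_i=Q'QP_i$ and $A=\sum_iw_iA_i$. The map $Q'$ is injective on $\mathcal V$, so every $x\in\mathbb R^m$ can be written uniquely as $x=Q'v+z$ with $v\in\mathcal V$ and $z\perp Q'\mathcal V$. We have

$$A_ix=Q'(B_iv+QP_iz),\qquad QP_iz\in\mathcal V .$$

In the coordinates $(v,z)$, the matrix $\Phi=\exp(\tau A_1)\exp(LA)$ therefore satisfies

$$\det\Phi=\det\Phi_{\mathcal V},\qquad \Phi^{-1}(v,z)=(\Phi_{\mathcal V}^{-1}v+H_\tau z,\;z),$$

where the matrices $H_\tau$ are uniformly bounded. Put $K=1+2\sup_\tau\|H_\tau\|^2$ and

$$f(x)=f(x,s)=(\|v\|^2+K\|z\|^2+s^2)^{-1}.$$

The inequality $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$ gives

$$f(\Phi^{-1}x)\le2(\|\Phi_{\mathcal V}^{-1}v\|^2+K\|z\|^2+s^2)^{-1}.$$

Hence, by (A.2),

$$\mathcal Tf(x):=E_\tau\{(\det\Phi)^{-1}f(\Phi^{-1}x)\}\le\tfrac14\min\{\|v\|^{-2},(K\|z\|^2+s^2)^{-1}\}\le\tfrac12f(x). \tag{A.3}$$

Now run independent cycles. In each cycle, use the mixture $w$ for time $L$, and then model 1 for an independent time distributed as $\tau$. Let $u(t)$ be the probability vector in use at time $t$. Let $\Phi_t$ solve

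$$\dot\Phi_t=\sum_iu_i(t)A_i\Phi_t,\qquad\Phi_0=I_m .$$

With $E_u$ denoting expectation over the switching times, define

$$\rho_i(x,s)=E_u\int_0^\infty u_i(t)(\det\Phi_t)^{-1}f(\Phi_t^{-1}x,s)\,dt,\qquad i=1,\dots,N .$$

Let $\Psi_a$ be the flow matrix after time $a\le L+\eta$ within one cycle. Splitting the integral into cycles and using (A.3), we obtain

$$\sum_i\rho_i(x,s)\le\sum_{j\ge0}\int_0^{L+\eta}(\det\Psi_a)^{-1}(\mathcal T^jf)(\Psi_a^{-1}x)\,da\le C_1f(x,s). \tag{A.4}$$

The last step holds because the $\Psi_a$ form a compact set of invertible matrices. The constant $C_1$ does not depend on $x$ or $s$.

Put $h^\circ(x,s)=\sum_i\rho_i(x,s)QP_ix$. Since $\|x\|^2f$ is bounded, (A.4) gives $\|h^\circ\|^2\le C_2f$.

*Step 4: the risk.* Let $\phi$ be the $N(\theta,\sigma^2I_m)$ density, and fix $s$. Put $I(t)=\int f(y)\phi(\Phi_ty)\,dy$. Then $0\le I(t)\le s^{-2}/\det\Phi_t\to0$. A change of variables gives

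$$I'(t)=\int(\det\Phi_t)^{-1}f(\Phi_t^{-1}x)\Big\{\sum_iu_i(t)A_ix\Big\}'\nabla\phi(x)\,dx .$$

Integrate over $t$ and take $E_u$; Fubini's theorem applies by (A.4). This yields

$$\int(Q'h^\circ)'\nabla\phi\,dx=-I(0)=-\int f\phi\,dx .$$

Since $(x-\theta)\phi=-\sigma^2\nabla\phi$, it follows that $E\{(Qe)'h^\circ\mid s\}=\sigma^2E(f\mid s)$, where $h^\circ$ and $f$ are evaluated at $(\hat\theta,s)$.

Take $\lambda_i=cs^2\rho_i(\hat\theta,s)$ for $i\ge1$, with $0<c\le\min\{1/C_1,1/(3C_2)\}$. By (A.4) these weights sum to at most one, and we give the rest to the full model. By homogeneity they depend only on $\hat\theta/s$. Since $f$ decreases in $s$, (3) and (A.1) give

$$\Gamma(h)\ge E(2c\sigma^2s^2f-c^2C_2s^4f)\ge c\sigma^2E(s^2f)>0. \qquad\square$$

### Proof of Theorem 2

We may take $\sigma=1$. All the distributions of $y$ are mutually absolutely continuous.

*Part (a).* The case $r=0$ is trivial. Otherwise, let the columns of $U$ be an orthonormal basis of $\mathcal V$. Since $h\in\mathcal V$, the estimator $U'\hat\beta_f$ of $U'\beta$ has risk no larger than that of $U'\hat\beta_u$.

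Write $U'\hat\beta_u=W'y$, where $W$ has rank $r$ and its columns lie in the span of $(X:Z)$. Restrict $Ey$ to the span of $W$. In this submodel $W'y$ is sufficient, and it is normal with known nonsingular covariance and unrestricted mean $U'\beta\in\mathbb R^r$. For $r\le2$, such an observation is admissible for its mean under squared error loss (Blyth 1951; James and Stein 1961). Strict convexity of the loss then gives $U'\hat\beta_f=U'\hat\beta_u$ almost surely.

*Part (b).* By (a), we may assume $B_1\ne0$. Rescale the loss so that $\|B_1\|=1$.

Stack $(X'X)^{1/2}\hat\beta_r$ and $\hat\theta$ into the sufficient statistic $x\sim N(\vartheta,I_d)$, where $d=k+m$ and $\vartheta$ is unrestricted. Put

$$\tilde Q=(-(X'X)^{-1/2}:Q),\qquad\tilde P=\operatorname{diag}(0,P_1),\qquad A=\tilde Q'\tilde Q\tilde P .$$

Then $\hat\beta_u=-\tilde Qx$, $h=\lambda_1\tilde Q\tilde Px$, and $\tilde Q\tilde P\tilde Q'=B_1$. Let $\lambda(x)=E(\lambda_1\mid x)\in[0,1]$. By Jensen's inequality, the hypothesis implies

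$$\int\lambda^2\|\tilde Q\tilde Px\|^2\,p\,dx\le-2\int\lambda\,(Ax)'\nabla p\,dx \tag{A.5}$$

whenever $p$ is the density of $x$ for some $\vartheta$. Hence (A.5) also holds for any mixture of these densities with finite mass and finite second moments.

Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $B_1$, with eigenvalues $1=d_1\ge\dots\ge d_r>0$. The linear forms $v_j'\tilde Q\tilde Px$ are left eigenvectors of $A$ with eigenvalues $d_j$. Complete them to a coordinate system with $d-r$ forms that vanish on the range of $A$. Scale all the coordinates by a common factor so that their covariance matrix is at most $I_d$.

Call the new coordinates $x=(x_1,\dots,x_d)$ again. They have the following properties:

- $A=\operatorname{diag}(d_1,\dots,d_d)$, with $d_j=0$ for $j>r$ and $\tau:=\sum_{j\ge2}d_j\le1$.
- $\|\tilde Q\tilde Px\|^2\ge cx_1^2$ for some $c>0$.
- Inequality (A.5) holds for every normal density with covariance at least $I_d$, and for mixtures of such densities as above.

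For $t\ge1$, let $\varphi_t$ be the $N(t,1)$ density of $x_1$, and put

$$u_t=\sum_{j\ge2}x_j^2t^{-2d_j},\qquad k_t=\psi(u_t),\qquad\psi(u)=\int_0^1\exp(-ub/2)\,b^d\,db .$$

Then $p_t=\varphi_tk_t$ is a mixture of the allowed kind, with total mass proportional to $t^\tau$. Integration by parts gives $u|\psi'|\le(d+1)\psi$ and $u^2\psi''\le(d+1)(d+2)\psi$. With dots denoting derivatives in $t$, it follows that

$$0\le\dot k_t\le Ck_t/t,\qquad|\ddot k_t|\le Ck_t/t^2,\qquad\sum_{j\ge2}d_jx_j\,\partial_jk_t=-t\dot k_t. \tag{A.6}$$

Define

$$I_0(t)=\int\lambda p_t,\qquad I_1(t)=\int\lambda x_1p_t,\qquad J(t)=I_1(t)-\int\lambda\varphi_t\dot k_t .$$

Since $\dot\varphi_t=(x_1-t)\varphi_t$, we have

$$J'=\int\lambda(x_1\dot\varphi_tk_t+t\varphi_t\dot k_t-\varphi_t\ddot k_t)=-\int\lambda(Ax)'\nabla p_t-\int\lambda\varphi_t\ddot k_t .$$

By (A.5), (A.6), the Cauchy–Schwarz inequality, and $\tau\le1$, there is $c_1>0$ such that

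$$J'\ge c_1I_1^2/t-CI_0/t^2. \tag{A.7}$$

Suppose that $\lambda$ is not zero almost everywhere. After reversing the sign of $x_1$ if necessary, $\lambda$ is positive on a set of positive measure in $\{x_1>3\delta\}$ for some $\delta>0$. Since $k_t\ge k_1$, we have $I_0(t)\ge c_2\exp(-t^2/2+3\delta t)$ with $c_2>0$. On the other hand,

$$\int_{x_1\le2\delta}(2\delta+|x_1|)\,p_t\le C\,t^\tau\exp(-t^2/2+2\delta t)=o\{I_0(t)\}.$$

Hence $I_1\ge\{2\delta-o(1)\}I_0$. By (A.6), it follows that $0<\delta I_0\le J\le I_1$ for all large $t$.

Now (A.7) gives $J'\ge c_1J^2/t-C'J/t^2$, and therefore

$$\frac{d}{dt}\Big\{\frac{\exp(C'/t)}{J(t)}\Big\}\le-\frac{c_1}{t}$$

for all large $t$. The positive quantity in braces would then tend to $-\infty$, which is impossible. So $\lambda=0$ almost everywhere, and $\lambda_1=0$ almost surely. $\square$

### Proof of Corollary 1

(i) For $N=1$, condition (1) implies $r\ge3$ and is the negation of (4). Apply Theorems 1 and 2(b).

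(ii) The models that omit one regressor have $P_j=u_ju_j'$, where $u_1,\dots,u_m$ span $\mathbb R^m$. Hence $r=\operatorname{rank}Q=\operatorname{rank}(X'Z)$. If (4) holds, every nonzero $Qu_j$ is parallel to $v$, so $r\le1$. Apply Theorems 1 and 2(a).

(iii) Fix $X$ and $MZ$, which determine the $P_i$. The remaining part $X'Z$ of the design corresponds to $Q$ by a linear bijection. By Fubini's theorem, it suffices to argue for almost every $Q\in\mathbb R^{k\times m}$.

The ranges of the $P_i$ span a space of dimension $m_0$. So $r\le\min(k,m_0)$, with equality for almost every $Q$. It remains to show that (4) fails for almost every $Q$ when $k\ge3$. We may assume that $B_1$ and $B_2$ are nonzero.

Suppose that (4) holds for a given $v$, and put $q=Q'v$ and $Q_\perp=(I_k-vv')Q$. Then $P_1q$ and $P_2q$ are nonzero, and $Q_\perp P_1q=Q_\perp P_2q=0$. There are two cases.

- If $P_1q$ and $P_2q$ are linearly independent, this imposes $2(k-1)\ge k$ independent linear constraints on $Q_\perp$.
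- If they are parallel, they are equal, because $q'P_iq=\|P_iq\|^2$. Since $P_1\ne P_2$, this imposes at least one constraint on $q$, in addition to $k-1$ constraints on $Q_\perp$.

For each $v$, the exceptional $Q$ therefore lie in a semialgebraic set of codimension at least $k$. As $v$ ranges over a sphere of dimension $k-1$, their union has codimension at least one and is a null set. $\square$

### Proof of Theorem 3

Rescale so that $\sigma=\kappa=1$. We have $\Gamma(h_j)=2t_j-E\|h_j\|^2$. For $j\notin\mathcal J$, this is less than $3200\,\ell_j$, so (6) follows from (5). This settles the case of empty $\mathcal J$.

Assume now that $\mathcal J$ is not empty. For $i,j\in\mathcal J\cup\{0\}$, put

$$D_{ij}=E\|h_i-h_j\|^2,\qquad U_i=\max(D_{i0},t_i),\qquad\Delta=\max_{i\in\mathcal J}t_i^2/U_i>0 .$$

Also put

$$\hat h=\sum_j\hat p_jh_j,\qquad\tilde h=\sum_j\tilde p_j(g_j/t_j)h_j .$$

The proposed estimator has $h=(1-\alpha)\hat h+\alpha\tilde h/18$. We shall prove that

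$$\Gamma(\hat h)\ge\Gamma(h_j)-135\,\ell_j-10T/\nu\qquad(j\in\mathcal J), \tag{A.8}$$

$$\Gamma(\hat h)\ge-(40/\nu+1/T)\Delta, \tag{A.9}$$

$$\Gamma(\tilde h/18)\ge\Delta/324. \tag{A.10}$$

These inequalities imply the theorem. Since $\Gamma$ is concave, (A.9), (A.10), and the choice of $\alpha$ give $\Gamma(h)>0$. Since $\Gamma(h_j)\le T$, (A.8) and (A.10) give

$$\Gamma(h)\ge\Gamma(h_j)-135\,\ell_j-10T/\nu-\alpha T .$$

Finally $\alpha T\le648(1+40T/\nu)$, which yields (6).

*A basic inequality.* The argument for (A.11) follows Bellec (2018). Put $\mathcal L(h)=\|h\|^2-2(Qe)'h$ and

$$\xi_{ij}=2(t_i-t_j)-2(Qe)'(h_i-h_j)-\tfrac12\|h_i-h_j\|^2+\tfrac14D_{ij}.$$

Let $c_j$ denote the expression in braces in (7). The derivative of (7) at $\hat p$ toward vertex $j$ is nonnegative, so

$$\|\hat h\|^2\le\sum_i\hat p_i(h_i'h_j+c_j-c_i).$$

Rearranging gives, for every $j\in\mathcal J\cup\{0\}$,

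$$\mathcal L(\hat h)-\mathcal L(h_j)\le100s^2\ell_j+\max_i\big\{\xi_{ij}-\tfrac14D_{ij}+2(s^2-1)(t_i-t_j)-100s^2\ell_i\big\}. \tag{A.11}$$

Write $h_i-h_j=Ke+b$, where $K=Q(P^{(i)}-P^{(j)})$, $P^{(0)}=0$, and $b=K\theta$. Then $\|K\|\le1$, $D_{ij}=\|K\|_F^2+\|b\|^2$, and $t_i-t_j=\operatorname{tr}(Q'K)$. Moreover,

$$\xi_{ij}=\operatorname{tr}S-e'Se-a'e-\tfrac14D_{ij},\qquad S=Q'K+K'Q+\tfrac12K'K,\quad a=(2Q+K)'b .$$

Here $\|S\|\le5/2$, $\|S\|_F\le(5/2)\|K\|_F$, and $\|a\|\le3\|b\|$. For $\eta\|S\|\le1/4$, diagonalizing $S$ shows that

$$\log E\exp\{\eta(\operatorname{tr}S-e'Se-a'e)\}\le2\eta^2\|S\|_F^2+\eta^2\|a\|^2\le\tfrac{25}2\eta^2D_{ij}.$$

Taking $\eta=1/50$, we obtain

$$E\exp(\xi_{ij}/50)\le1. \tag{A.12}$$

Below, put $u=|s^2-1|$, so that $Eu^2=2/\nu$.

*Proof of (A.8).* Since $|t_i-t_j|\le(TD_{ij})^{1/2}$, we have

$$2u|t_i-t_j|-\tfrac14D_{ij}\le4u^2T .$$

Since $s^2\ge(1-u^2)/2$ and $50\ell_i\le T$, we also have $-100s^2\ell_i\le-50\ell_i+u^2T$. By (A.12) and Jensen's inequality,

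$$E\max_i(\xi_{ij}-50\ell_i)\le50\log\sum_i\exp(-\ell_i)\le50\log2<35 .$$

Taking expectations in (A.11) gives (A.8).

*Proof of (A.9).* Among the indices in $\mathcal J\cup\{0\}$ with $D_{j0}\le t_j$, choose $j$ with the largest $t_j$. The index $0$ always qualifies. Then $\Gamma(h_j)\ge t_j$ and $t_j\le\Delta$.

For every $i$ we have $D_{ij}\ge U_i/2-t_j$. If $D_{i0}>t_i$, this follows from $D_{i0}\le2D_{ij}+2D_{j0}$. Otherwise it follows from $U_i=t_i\le t_j$. In addition,

$$2ut_i\le U_i/16+16u^2\Delta,\qquad2ut_j\le t_j/4+4u^2\Delta .$$

The expression in braces in (A.11) is therefore at most $\xi_{ij}-U_i/16+t_j/2+20u^2\Delta$. Use (A.12) and the bound $\max(x,0)\le50\exp(x/50)$, noting that $\xi_{00}=0$. This gives

$$-\Gamma(\hat h)\le\big(-t_j/2+100\ell_j+50\cdot1_{\{j\ne0\}}\big)+40\Delta/\nu+50\sum_{i\in\mathcal J}\exp(-U_i/800).$$

The term in parentheses is nonpositive, by the definition of $\mathcal J$. For $i\in\mathcal J$ we have $U_i\ge t_i\ge1600\,\ell_i\ge1600$, so

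$$\exp(-U_i/800)\le\frac{\pi_i}{T}\cdot\frac{1600}{U_i}\le\frac{\pi_i}{T}\cdot\frac{1600\,\Delta}{t_i^2}\le\frac{\pi_i\Delta}{1600\,T}.$$

Summing over $i$ proves (A.9).

*Proof of (A.10).* Since $\tilde p_j\le1$ and $q_j\ge\ell_j\ge\log(1/\pi_j)$, we have $g_j\le3\Lambda$. Since $x^{q+1}\ge x^q-1/4$ for $x\ge0$ and $q\ge1$, we also have $\sum_j\tilde p_jg_j\ge3\Lambda/4$.

Put $\tilde h_j=(g_j/t_j)h_j$, and take gradients in $\hat\theta$. From (8),

$$\|\tilde h_j\|\le s\sqrt{g_j},\qquad\|\nabla\log g_j\|\le\frac{2\sqrt{g_j}}{s\,t_j},\qquad\nabla\log\Lambda=\frac{\sum_j\tilde p_jq_j\nabla\log g_j}{\sum_j\tilde p_jq_j}.$$

Differentiating $\tilde h$ gives

$$\operatorname{div}(Q'\tilde h)=\sum_j\tilde p_jg_j+\sum_j\tilde p_j\tilde h_j'Q\big\{(1+q_j)\nabla\log g_j-q_j\nabla\log\Lambda\big\}.$$

Now $\|\tilde h_j\|\le s\sqrt{3\Lambda}$, $q_j\|\nabla\log g_j\|\le\sqrt{3\Lambda}/(800s)$, and $1+q_j\le2q_j$. The second sum is therefore at most $9\Lambda/800$ in absolute value. Hence

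$$\operatorname{div}(Q'\tilde h)\ge\Lambda/2,\qquad\|\tilde h\|^2\le3s^2\Lambda .$$

For fixed $s$, the field $Q'\tilde h$ is smooth, bounded, and has bounded derivatives, so Stein's identity applies.

The quantity $\Lambda$ is increasing and homogeneous of degree one in the $g_j$. Thus $\Lambda/s^2$ is nonincreasing in $s$, and (A.1) gives $E(s^2\Lambda)\le3E\Lambda$. Therefore

$$\Gamma(\tilde h/18)\ge\Big(\frac1{18}-\frac9{324}\Big)E\Lambda=\frac{E\Lambda}{36}.$$

By the Cauchy–Schwarz inequality and $(Es)^2\ge2/\pi$,

$$Eg_j\ge\frac{t_j^2(Es)^2}{t_j+D_{j0}}\ge\frac{t_j^2}{\pi U_j}.$$

The bound $\tilde p_j\le1$ in fact gives $g_j\le\exp(1)\Lambda$. Since $\pi\exp(1)<9$, we conclude that $E\Lambda\ge\Delta/9$. This proves (A.10). $\square$

### Proof of Corollary 2

Let $\mathcal W_K$ be the set of weight vectors whose entries are multiples of $1/K$. Then

$$K+1\le|\mathcal W_K|\le\min\{(N+1)^K,(K+1)^N\}.$$

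Apply Theorem 3 to all pairs $(K,w)$ with $K\ge1$ and $w\in\mathcal W_K$, with prior weight $\{K(K+1)|\mathcal W_K|\}^{-1}$.

Averaging $K$ models drawn independently from a given $w$, as in Maurey's argument, shows that some element of $\mathcal W_K$ has risk at most $R(w)+\sigma^2\kappa\zeta/K$. Thus, for every $K$,

$$R(\hat\beta_f)\le\inf_wR(w)+C\sigma^2\kappa\{\zeta/K+1+\log T+\log|\mathcal W_K|+T/\nu\}.$$

Note that $1\le T\le\zeta$. Taking $K=\lceil\zeta\rceil$ gives the term $N\log(\zeta+2)$. If $\log(N+1)\le\zeta$, taking $K=\lceil\{\zeta/\log(N+1)\}^{1/2}\rceil$ gives the square root term. If $\log(N+1)>\zeta$, the square root term exceeds $\zeta$, and the bound follows from (5). $\square$
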